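# When does the replica formula of structured PCA hold? A Fisher information criterion and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which rotationally invariant noises does the spectral density fix the limits of low-rank estimation? Barbier, Camilli, Mondelli and Sáenz predicted these limits for trace ensembles, and conjectured that the prediction holds for every noise with the same spectral density. We prove that it holds, at every signal-to-noise ratio, whenever the Fisher information of the noise matrix converges to the free Fisher information of its spectral density. No explicit likelihood is needed. We then locate exactly where universality ends. Take the noise eigenvalues to be the quantiles of the density, or independent samples from it, and add a Gaussian Wigner matrix whose entries have variance $t_N/N$, with $t_N\to0$. The replica formula for the mutual information holds **if and only if $Nt_N\to\infty$**. In the presence of side information, the same threshold governs the minimum mean-square error and the Bayes-optimality of message passing. Finally, trace ensembles are the least favourable noises with a given spectral density.

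# Part I. Main part

## 1. Introduction

A statistician rarely knows the law of the noise in full, so a formula for the optimal error is most useful when it depends on only a few features of that law. We study this issue in the spiked matrix model
$$Y=\frac{\lambda}{N}xx^\top+Z\in\mathbb R^{N\times N}.\tag{1}$$

For Gaussian Wigner noise, the limits of the mutual information and of the minimum mean-square error (MMSE) are known rigorously [6, 7]. For other noises with i.i.d. entries, only the Fisher information of one entry matters [8].

Rotationally invariant noise has dependent entries. Approximate message passing (AMP) for it was analysed by Fan [5]. Barbier, Camilli, Mondelli and Sáenz [1] then used the replica method to predict the limits of inference when $Z$ has density proportional to $\exp(-\frac N2\operatorname{Tr}V(Z))$, with $V$ a polynomial of low degree. They also proved a state evolution theorem for an algorithm, BAMP, whose error matches the prediction numerically. That theorem needs only Haar eigenvectors and a convergent bounded spectrum. They conjectured that the information-theoretic limits hold in the same generality, explicitly including deterministic and i.i.d. eigenvalues.

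The prediction was later extended to general potentials [2] and to rectangular matrices [4]. These derivations are non-rigorous, and they start from the likelihood of a trace ensemble. Dudeja, Liu and Ma [3] proved that an orthogonal AMP (OAMP) is optimal within a class of iterative algorithms, and proposed a conjecture for the Bayes risk. For related models, rigorous formulas are available in linear regression at high temperature [9] and in orthogonally invariant spin glasses [10, 11]. These works leave open which eigenvalue laws obey the prediction for (1).

We give a general sufficient condition for it. For the two eigenvalue laws named in [1], we find the exact amount of Gaussian smoothing that makes the prediction true.

## 2. Setting and main results

The entries of $x$ are i.i.d. with a law $P_X$ that has bounded support and unit second moment, and is not a point mass. We fix $\lambda>0$. We allow side information $A=\sqrt h\,x+w$, where $w$ is standard Gaussian and $h\ge0$. The case $h=0$ is the model of [1], and $h>0$ supplies the correlated initialization used by AMP. Put
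$$I_N(h)=\frac1NI(x;Y,A),\qquad \mathrm{MMSE}_N(h)=\frac1{2N^2}\mathbb E\big\|xx^\top-\mathbb E[xx^\top\mid Y,A]\big\|_F^2.\tag{2}$$

**Hypothesis 1.** The symmetric matrix $Z$ is independent of $(x,w)$, is rotationally invariant, and satisfies $\mathbb E\|Z\|_F^2<\infty$. For some $C$, $\mathbb P(\|Z\|\le C)\to1$. Its empirical spectral law converges weakly in probability to a law with a compactly supported density $\rho$ that is Hölder continuous on $\mathbb R$.

The Stieltjes transform $g(z)=\int (z-u)^{-1}d\rho(u)$ extends from the upper half-plane to a bounded Hölder function on $\mathbb R$. On $\mathbb R$, define
$$v=2\operatorname{Re}g,\qquad \varphi=|1-\lambda g|^2 .$$
Let $i(s)$ and $\mathrm{mmse}(s)$ be the mutual information and the MMSE of the channel $\sqrt sX+G$, where $X\sim P_X$ and $G$ is standard Gaussian. We write the *replica formula* as
$$\mathcal I(h)=\inf_{r\ge0}\ \sup_{b\ge0}\Big\{i(b+h)+\frac12\int\ln(r+\varphi)\,d\rho-\frac12\ln(1+b+r)\Big\}.\tag{3}$$
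Its stationarity equations are
$$1-m=\mathrm{mmse}(b+h)=\int\frac{d\rho}{r+\varphi}=\frac1{1+b+r}.\tag{4}$$
At $h=0$ these are the replica equations of [2, Eq. (21)], with $\hat m=b$ and $J=1-\varphi$. For the quartic ensemble, $-\varphi$ agrees on the support of $\rho$, up to a constant, with the pre-processing polynomial of [1].

The infimum in (3) is attained. We call $(\lambda,h)$ *non-critical* if the minimizer $r_*$ is unique. This excludes first-order transition points. The inner maximizer $b_*$ is then unique and finite, and we set $m=1-\mathrm{mmse}(b_*+h)$.

### 2.1 Result 1: A Fisher information criterion

Let $p$ be the density of $Z$, with gradients taken for the Frobenius inner product. Define
$$\xi(Z)=-\frac2N\nabla\ln p(Z),\qquad \Phi_N=\frac1N\mathbb E\operatorname{Tr}\xi(Z)^2,\qquad \Phi(\rho)=\frac{4\pi^2}3\int\rho^3=\int v^2d\rho .\tag{5}$$
We put $\Phi_N=\infty$ if $Z$ has no density of finite Fisher information. The number $\Phi(\rho)$ is Voiculescu's free Fisher information [12]. One always has $\liminf\Phi_N\ge\Phi(\rho)$, by (11) below.

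**Theorem 1.** *Assume Hypothesis 1 and $\limsup_N\Phi_N\le\Phi(\rho)$. Then $I_N(h)\to\mathcal I(h)$ for all $\lambda>0$ and $h\ge0$. If $(\lambda,h)$ is non-critical, then $\mathrm{MMSE}_N(h)\to(1-m^2)/2$.*

Every trace ensemble with a confining polynomial potential satisfies the criterion, whatever the number of intervals in the support of $\rho$. Indeed $\xi=V'(Z)$, spectral moments converge, and $V'=v$ on the support of $\rho$ [23]. So (3) is the true limit in the setting for which the prediction was derived. The criterion also applies when $p$ is not explicit, as in the next result.

### 2.2 Result 2: A sharp threshold for universality

Let $O$ be Haar orthogonal, and let $W$ be a Gaussian matrix with density proportional to $\exp(-\frac N4\operatorname{Tr}W^2)$. With $O$, $D$ and $W$ independent, consider
$$Z=O^\top DO+\sqrt{t}\,W.\tag{6}$$
We treat two choices of the diagonal matrix $D$:

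- **(Q)** $D_i$ is the $(i-\frac12)/N$-quantile of $\rho$;
- **(I)** the $D_i$ are i.i.d. with density $\rho$.

**Theorem 2.** *Let $\rho$ be as in Hypothesis 1, let $D$ be as in (Q) or (I), and let $t=t_N\to0$.*

*(a) If $Nt_N\to\infty$, then $\Phi_N\to\Phi(\rho)$, and both conclusions of Theorem 1 hold.*

*(b) If $Nt_N$ is bounded, with $t_N=0$ allowed, then $\liminf I_N(h)>\mathcal I(h)$ for all $\lambda>0$ and $h\ge0$. If moreover $h>0$ and $(\lambda,h)$ is non-critical, then $\limsup \mathrm{MMSE}_N(h)<(1-m^2)/2$.*

*Both parts hold along subsequences. Hence $I_N(h)\to\mathcal I(h)$ if and only if $Nt_N\to\infty$.*

A Gaussian perturbation of operator norm much larger than $N^{-1/2}$ therefore restores the conjectured universality, and one of norm $O(N^{-1/2})$ does not. The scale $t\sim1/N$ is Dyson's time to local equilibrium of the eigenvalues; see [13].

### 2.3 Result 3: Least favourable noise and optimality of message passing

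**Corollary 3.** *Assume only Hypothesis 1, with $\|Z\|\le C$ almost surely. Then $\liminf I_N(h)\ge\mathcal I(h)$. If $(\lambda,h)$ is non-critical, then $\limsup\mathrm{MMSE}_N(h)\le(1-m^2)/2$.*

Thus, in the generality of the state evolution theorem of [1], the replica formula describes the worst case.

For $h>0$, the state evolution of the optimal OAMP [3, Eq. (17f) and Proposition 1] is the iteration of (4) from $b=0$. It depends on the noise only through $\rho$. Suppose that $(\lambda,h)$ is non-critical and that this iteration converges to $b_*$. Theorem 2 then shows that, in the models (Q) and (I), *OAMP is asymptotically Bayes-optimal if and only if $Nt_N\to\infty$*.

## 3. Discussion

The experiments of [1] use model (I) with $t=0$. By Theorem 2(b), the mutual information of that model differs from that of the trace ensemble. The extra information lies in the spectrum of $Y$ at the scale of a bounded number of level spacings. A fixed pre-processing function cannot see it.

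Three points are left open. We do not prove the strict MMSE inequality of Theorem 2(b) at $h=0$. We do not claim that the Fisher criterion is necessary outside the two families of Theorem 2. Finally, the agreement between the fixed point of BAMP and (4) remains a numerical observation of [1]. Wherever it holds, the conclusion for OAMP applies to BAMP too.

## 4. Methods

**The Fisher information (Section 5).** We bound $\Phi_N$ for (6) using the regularizing effect of Wasserstein gradient flows [14]. The comparison matrix has almost rigid eigenvalues. This reaches the scale $1/N$ with no logarithmic loss.

**The Gaussian prior (Section 6).** The function $\varphi$ and the linear estimator built from it come from [3]. We show that the excess error of this estimator is controlled by $\Phi_N-\Phi(\rho)$. When $Nt$ is bounded, we construct a strictly better estimator.

**Other priors (Section 7 and Appendix A).** We replace the Gaussian coordinates of the signal one at a time. This auxiliary step produces a formula of the kind proposed by Reeves [18]. It uses the Gaussianity of random projections [16], as Reeves and Pfister did [17]. The side information is tuned in the spirit of adaptive interpolation [19] and of the Hamilton–Jacobi method [20].

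**The MMSE (Section 8).** There is no I-MMSE identity in $\lambda$. We use side information instead, and then remove it by rotating a small block of coordinates.

# Part II. Supplementary Information

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The letter $H$ denotes entropy, and $\gamma$ is the standard Gaussian law or density. Posterior averages are written $\langle\cdot\rangle$, and primes mark posterior samples. The Nishimori identity says that the signal is exchangeable with these samples given the data.

Whenever $\Phi_N$ is bounded, we may assume that $p$ is smooth and positive with bounded derivatives. Indeed, add $\sqrt s\,W$ to $Z$ with $s=s_N$ sufficiently small. This does not increase $\Phi_N$. It changes $I_N$ by $o(1)$, by de Bruijn's identity. It changes $\mathrm{MMSE}_N$ by $o(1)$, by convergence in total variation as $s\to0$ at fixed $N$.

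## 5. The Fisher information of a smoothed noise

**Proposition 4.** *Let $\nu$ be a compactly supported density with $\Phi(\nu)<\infty$, and let $q_i$ be its $(i-\frac12)/N$-quantiles. Let $D$ be deterministic with nondecreasing entries, $\tau=Nt>0$ and $0<\varepsilon\le\frac12$. Then the matrix (6) satisfies*
$$\Phi_N\le\Big(\frac{\sqrt{\Phi(\nu)}}{1-\varepsilon}+\frac2\tau\Big)^2+\frac4{t^2}\Big(\frac{|D-q|}{\sqrt N}+\frac1N\Big)^2+\frac8\tau\ln\frac{5(1+\tau)\sqrt{1+\Phi(\nu)}}{\varepsilon}.\tag{7}$$

*Proof.* **A comparison matrix.** Hölder's inequality gives
$$(q_{i+k}-q_i)^{-2}\le (N/k)^3\int_{q_i}^{q_{i+k}}\nu^3 .$$
For fixed $k$, almost every point lies in at most $k$ of these intervals. Therefore
$$\sum_{i\ne j}(q_i-q_j)^{-2}\le 2N^3\sum_{k\ge1}k^{-2}\int\nu^3=\tfrac14N^3\Phi(\nu).\tag{8}$$
Put $l_i=\min(q_{i+1}-q_i,1/N)$, with $l_N=1/N$. Let $\tilde d_i=q_i+\varepsilon l_iU_i$, where the $U_i$ are independent and uniform on $[0,1]$. Let $\tilde Z$ be rotationally invariant with eigenvalues $\tilde d$.

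Let $\Delta(d)=\prod_{i<j}(d_j-d_i)$. The function $\ln\Delta$ is concave on ordered vectors. Also $|\nabla\ln\Delta(d)|^2=\sum_{i\ne j}(d_i-d_j)^{-2}$, because the terms with three distinct indices cancel. For $j>i$ we have $\tilde d_j-\tilde d_i\ge(1-\varepsilon)(q_j-q_i)$. With $a=\sqrt{\Phi(\nu)}/(1-\varepsilon)$, (8) and Jensen's inequality give
$$|\nabla\ln\Delta(\tilde d)|\le\tfrac12aN^{3/2},\qquad H(\tilde d)=\sum_i\ln(\varepsilon l_i)\ge N\ln\frac{\varepsilon}{N\sqrt{1+\Phi(\nu)}}.$$

**Entropy comparison.** Let $d$ be the ordered eigenvalues of $Z$. Let $\omega=W_2(Z,\tilde Z)$ be the Wasserstein distance between the two laws, for the Frobenius norm. By the Hoffman–Wielandt inequality, some coupling has $\|d-\tilde d\|_2\le\omega$. In particular $\|d-q\|_2\le\omega+N^{-1/2}$.

Weyl's formula gives $H(Z)=H(d)+\mathbb E\ln\Delta(d)+c_N$, and likewise for $\tilde Z$. Bound $H(d)$ by the Gaussian entropy, and use the concavity of $\ln\Delta$ at $\tilde d$. Since $\sqrt{2\pi e}<5$,
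$$H(Z)-H(\tilde Z)\le \tfrac12aN^{3/2}\omega+N\ln\frac{5(1+\sqrt N\omega)\sqrt{1+\Phi(\nu)}}\varepsilon .$$

**Regularization.** The law of $Z$ is the solution $p_s$ of $\partial_sp=\nabla^2p$ at time $s=t/N$, started from the law of $O^\top DO$. Along the heat flow, $\frac d{ds}H(p_s)$ is the Fisher information, and it is nonincreasing. The evolution variational inequality [14, Chapter 11] states that
$$\tfrac12\tfrac d{ds}W_2^2(p_s,\tilde Z)\le H(p_s)-H(\tilde Z).$$
The Fisher information of $Z$ is $\frac14N^3\Phi_N$, so $H(p_{s'})\le H(Z)-\frac14(s-s')N^3\Phi_N$ for $s'\le s$. Integrating over $s'$ gives
$$\tfrac14s^2N^3\Phi_N\le(|D-q|+N^{-1/2})^2-\omega^2+2s\big(H(Z)-H(\tilde Z)\big).\tag{9}$$

Write $\omega=t\sqrt N\,y/2$ and multiply (9) by $4/(Nt^2)$. The terms that involve $y$ are
$$2ay-y^2+\frac8\tau\ln\Big(1+\frac{\tau y}2\Big).$$
Since $\ln(1+\tau y/2)\le\ln(1+\tau)+y/2$, their sum is at most $(a+2/\tau)^2+\frac8\tau\ln(1+\tau)$. This proves (7). ∎

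**Proof of Theorem 2(a), given Theorem 1.** Take $\varepsilon=1/\tau$. In case (Q), take $\nu=\rho$.

In case (I), order $D$ and condition on it. Let $\nu$ be the empirical law of $D$ convolved with the uniform law on $[0,\eta]$, where $1/N\ll\eta\ll t$. Then $|D_i-q_i|\le\eta$. The third moment of a binomial variable gives
$$\mathbb E\int\nu^3\le\int\rho^3+\frac3{N\eta}\int\rho^2+\frac1{(N\eta)^2}.$$
Fisher information is convex in the law, so we may average (7) over $D$.

In both cases $\limsup\Phi_N\le\Phi(\rho)$, and the reverse bound follows from (11). ∎

With $\varepsilon=\frac12$ and $\eta=1/N$, the same argument shows that **$\Phi_N$ is bounded when $t=\tau/N$ for a fixed $\tau>0$**.

**Proof of Corollary 3.** Let $D$ be the ordered eigenvalues of $Z$, and let $\nu=\rho$. Then $\mathbb E|D-q|^2/N\to0$. Choose $t_N\to0$ so slowly that this quantity is $o(t_N^2)$ and $Nt_N\to\infty$. By (7), the noise $Z+\sqrt{t_N}W$ satisfies the criterion. Adding noise can only decrease the information and increase the MMSE. ∎

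## 6. The Gaussian prior

For $x\sim P_X^{\otimes N}$, let $\bar\theta=\lfloor\lambda|x|^2\rfloor/N$. This variable is bounded, takes $O(N)$ values, and tends to $\lambda$ in $L^2$. Let $\theta$ have the same law and be independent of everything else. For any prior, the *normalized model* is
$$Y=\theta\sigma\sigma^\top+Z,\qquad\sigma=x/|x|,\tag{10}$$
with $\sigma$ an arbitrary unit vector if $x=0$.

In this section we consider (10) with $x$ standard Gaussian and $A=\sqrt r\,x+w$, where $r>0$. Define
$$e_N(r)=\frac1N\mathbb E|x-\mathbb E[x\mid Y,A]|^2,\qquad e(r)=\int\frac{d\rho}{r+\varphi},\qquad\hat x=\sqrt r\,(r+\varphi(Y))^{-1}A.$$

### 6.1 The linear estimator is optimal under the criterion

**Lemma 5.** *Assume Hypothesis 1.*

*(a) $|x-\hat x|^2/N\to e(r)$ in $L^1$. Moreover $\int d\rho/\varphi\le1$ and $e(r)\le1/(1+r)$.*

*(b) If $\limsup\Phi_N\le\Phi(\rho)$, then $e_N(r)\to e(r)$.*

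*Proof.* (a) By the Sherman–Morrison formula, the spectral measure of $Y$ in the direction $\sigma$ converges to the probability law $\nu$ with Stieltjes transform $g/(1-\lambda g)$. On $\{\varphi>0\}$ this law has density $\rho/\varphi$, and $\rho$ vanishes where $\varphi$ does. So $\varphi\,d\nu=d\rho$, as in [3, Lemma 1].

Since $x-\hat x=(r+\varphi(Y))^{-1}(\varphi(Y)x-\sqrt r\,w)$, the normalized error converges to
$$\int\frac{\varphi^2\,d\nu}{(r+\varphi)^2}+\int\frac{r\,d\rho}{(r+\varphi)^2}=e(r).$$
It is uniformly integrable. Finally $\int d\rho/\varphi\le\nu(\mathbb R)=1$, and the concavity of $s\mapsto s/(1+rs)$ gives $e(r)\le1/(1+r)$.

(b) Let $f$ be smooth with compact support, and let $f[\cdot,\cdot]$ be its divided difference. Integration by parts gives
$$\frac1N\mathbb E\operatorname{Tr}\xi f(Z)=\frac1{N^2}\mathbb E\Big[\sum_{i,j}f[d_i,d_j]+\sum_if'(d_i)\Big]\longrightarrow\iint f[y,u]\,d\rho(y)\,d\rho(u)=\int fv\,d\rho .$$
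When $\Phi_N$ is bounded, the limit extends to $f=v$ by uniform approximation. Hence
$$\mathbb E|(\xi-v(Z))\sigma|^2=\frac1N\mathbb E\|\xi-v(Z)\|_F^2=\Phi_N-\Phi(\rho)+o(1).\tag{11}$$

Next put $(\mathsf Df)(y)=\int f[y,u]\,d\rho(u)$. The identity $Y^k-Z^k=\theta\sum_{i+j=k-1}Y^i\sigma\sigma^\top Z^j$ shows that, for polynomial $f$,
$$f(Y)\sigma-f(Z)\sigma-\lambda(\mathsf Df)(Y)\sigma\to0\quad\text{in probability}.$$
This extends to $f=v$. Indeed, polynomials approximate $v$ on compact sets in a Hölder norm of smaller exponent, and $\mathsf D$ is continuous from that norm to the uniform norm.

Symmetrization gives $\int v(u)(z-u)^{-1}d\rho(u)=g(z)^2$. So $\mathsf Dv=vg-g^2=|g|^2$ on $\mathbb R$. As $\varphi=1-\lambda v+\lambda^2|g|^2$ and all these functions are bounded,
$$\|\varphi(Y)\sigma-(1-\lambda v(Z))\sigma\|_2\to0.\tag{12}$$

The gradient in $x$ of the log-posterior density of $(\theta,x)$ is
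$$S=\frac{N\theta}{|x|^2}(I-\sigma\sigma^\top)\,\xi x-(1+r)x+\sqrt r\,A,$$
and $\mathbb E[S\mid Y,A]=0$. We have $\sigma^\top v(Z)\sigma\to\int v\,d\rho=0$. By (11) and (12),
$$S=\sqrt rA-(r+\varphi(Y))x+o(\sqrt N)\quad\text{in }L^2.$$
Taking conditional expectations gives $\|\mathbb E[x\mid Y,A]-\hat x\|_2=o(\sqrt N)$. ∎

### 6.2 The linear estimator is sub-optimal when $Nt$ is bounded

**Lemma 6.** *Let $Z$ be as in (6), case (Q) or (I), with $t=\tau/N$ and $\tau>0$ fixed. There is $c>0$ such that, for all $r>0$,*
$$\limsup_N e_N(r)\le e(r)-\frac{cr}{(1+r)^3}.$$

*Proof.* Fix a compact interval $\mathcal O$ on which $\rho$ is bounded below by a positive constant. For $E\in\mathcal O$ and a large constant $K$, put $\eta=K/N$ and $z=E+\mathrm i\eta$, and write $g=g(E)$. Let $g_D,g_Z,g_Y$ be the normalized traces of $(z-D)^{-1},(z-Z)^{-1},(z-Y)^{-1}$. Let $g_\sigma=\sigma^\top(z-Z)^{-1}\sigma$. Constants do not depend on $E$ or $K$, and $N$ is always large in terms of $K$.

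**Step 1: a correction to $\hat x$.** Let $u(E)\in[0,1]$ be a function of $Y$ that vanishes when $|g_Y-g|>1$. Set
$$B=-\int_{\mathcal O}u(E)\operatorname{Im}(z-Y)^{-1}\,dE,\qquad \tilde x=(r+\varphi(Y))BA .$$
Then $\|B\|\le\pi$ and $\mathbb E|\tilde x|^2\le C(1+r)^3N$. By the uniform continuity of $\varphi$ and the Sherman–Morrison formula,
$$\frac1N\mathbb E[(x-\hat x)\cdot\tilde x]=\sqrt r\,\mathbb E\Big[\sigma^\top\varphi(Y)B\sigma-\frac{\operatorname{Tr}B}N\Big]=\sqrt r\int_{\mathcal O}\Xi(E)\,dE+o(1),\tag{13}$$
where
$$\Xi(E)=\mathbb E\Big[u(E)\Big(\operatorname{Im}g_Y-\varphi(E)\operatorname{Im}\frac{g_\sigma}{1-\theta g_\sigma}\Big)\Big].$$
We may add to $\hat x$ the best multiple of $\tilde x$. So it suffices to find $K$ and $u$ with $\liminf_N\int_{\mathcal O}\Xi>0$.

**Step 2: local estimates.** In case (Q), $|g_D-g|\le C/K$. In case (I), $\mathbb E|g_D-g|^2\le C/K$. So the event $\mathcal G=\{|g_D-g|\le1\}$ has probability at least $1-C/K$.

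Fix $D$ in $\mathcal G$. Let $R_s=(z-D-\sqrt sW)^{-1}$ and $\mu(s)=\mathbb E\operatorname{Tr}R_s/N$, for $s\le t$. The Gaussian Poincaré inequality and Gaussian integration by parts give
$$\operatorname{Var}\Big(\frac{\operatorname{Tr}R_s}N\Big)\le\frac{2\tau|\mu(s)|}{K^3},\qquad|\mu'(s)|=\frac{|\mathbb E[\operatorname{Tr}R_s\operatorname{Tr}R_s^2+\operatorname{Tr}R_s^3]|}{N^2}\le\frac C\eta\big(1+|\mu(s)|^2\big).$$
Since $t/\eta=\tau/K$ is small, these bounds imply the first estimate below. The second is the variance bound for a quadratic form on the sphere, given the eigenvalues $d$ of $Z$. The third follows from interlacing.
$$\mathbb E\big[|g_Z-g_D|^2\mathbf 1_{\mathcal G}\big]\le\frac C{K^2},\qquad\mathbb E\big[|g_\sigma-g_Z|^2\mid d\big]\le\frac{2|g_Z|}K,\qquad|g_Y-g_Z|\le\frac\pi K.\tag{14}$$

Define the real-linear form $L(\zeta)=-\varphi(E)\operatorname{Im}[\zeta/(1-\lambda g)^2]$. We have
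$$-\varphi(E)\operatorname{Im}\frac{g_\sigma}{1-\theta g_\sigma}\ge-\operatorname{Im}g+L(g_\sigma-g)-C|g_\sigma-g|^2-C|\theta-\lambda| .$$
For small deviations this is Taylor's formula, as $|1-\lambda g|\ge\lambda\pi\rho(E)$. For large deviations it holds because the left side is nonnegative.

Off $\mathcal G$, the variable inside the expectation defining $\Xi$ is at least $-C$. Put $\zeta_1=\sqrt K(g_Z-g)$ and $\zeta_2=\sqrt K(g_\sigma-g_Z)$. We obtain
$$\sqrt K\,\Xi(E)\ge\mathbb E\big[\mathbf 1_{\mathcal G}\,u(E)\big(L(\zeta_1)+\operatorname{Im}\zeta_1+L(\zeta_2)\big)\big]-CK^{-1/2}.\tag{15}$$
By (14), $\mathbf 1_{\mathcal G}\zeta_1$ and $\mathbf 1_{\mathcal G}\zeta_2$ are bounded in $L^2$. In particular $\sqrt K\,\Xi\ge-C$. By Fatou's lemma it remains to choose $u$ so that, for each $E$,
$$\liminf_{K\to\infty}\ \liminf_{N\to\infty}\sqrt K\,\Xi(E)>0.$$

**Step 3: limit laws.** Take any sequence $K\to\infty$, with $N$ growing sufficiently fast. Then $g_Z\to g$ in probability. The same holds at $z+\mathrm i\varepsilon\eta$ for each fixed $\varepsilon>0$. The elementary inequality
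$$\varepsilon\eta|g_Z'(z)|\le|g_Z(z+\mathrm i\varepsilon\eta)-g_Z(z)|+\varepsilon^2|g_Z(z)|$$
then gives $\eta g_Z'(z)\to0$ in probability. Likewise $\eta g'(z)\to0$.

Up to a vanishing error, $\zeta_2=\sum_jc_j(G_j^2-1)$, where the $G_j$ are independent standard Gaussians and $c_j=\sqrt K/(N(z-d_j))$. These coefficients satisfy
$$\max_j|c_j|\le K^{-1/2},\qquad\sum_j|c_j|^2=-\operatorname{Im}g_Z\to\pi\rho(E),\qquad\sum_jc_j^2=-\eta g_Z'(z)\to0 .$$
So, conditionally on $d$, the variable $\zeta_2$ converges to a fixed nondegenerate centred circular Gaussian law.

In case (Q), $\zeta_1\to0$. In case (I), $\zeta_1=\sqrt K(g_D-g(z))+o(1)$ in probability. This is a sum of independent centred terms of size $O(K^{-1/2})$, and it also has a nondegenerate centred circular Gaussian limit.

**Step 4: the choice of $u$.** Let $\chi(y)=1/(1+e^{-y})$. In both cases we multiply the stated choice by $\mathbf 1\{|g_Y-g|\le1\}$, which tends to one in probability.

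*Case (I).* The form
$$L_1(\zeta)=L(\zeta)+\operatorname{Im}\zeta=\operatorname{Im}\Big[\zeta\Big(1-\frac{1-\lambda\bar g}{1-\lambda g}\Big)\Big]$$
is nonzero because $\operatorname{Im}g\ne0$. Take $u=\chi\big(L_1(\sqrt K(g_Y-g))\big)$. Writing $\zeta_1$ also for its limit, the right side of (15) tends to $\mathbb E[\chi(L_1(\zeta_1))L_1(\zeta_1)]>0$.

*Case (Q).* Let $\Lambda=\sum_j\ln(z-d_j)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\Lambda\le\frac{2t}N\,\mathbb E\|(z-Z)^{-1}\|_F^2\le\frac CK .$$
Since $\det(z-Y)=(1-\theta g_\sigma)e^{\Lambda}$, the observable quantity
$$U=\frac{\sqrt K}\lambda\Big(1-\lambda g-e^{-\mathbb E\Lambda}\det(z-Y)\Big)$$
equals $\zeta_2+\zeta_3+o(1)$ in probability. Here $\zeta_3=-\lambda^{-1}(1-\lambda g)\sqrt K(\Lambda-\mathbb E\Lambda)$ is tight and depends only on $d$.

Take $u=\chi(L(U))$. Every subsequential limit of the right side of (15) has the form $\mathbb E[\chi(L(\zeta_2)+L(\zeta_3))L(\zeta_2)]$, with $\zeta_2$ Gaussian and independent of $\zeta_3$. This is strictly positive because $\chi$ is strictly increasing. ∎

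## 7. From the Gaussian prior to a factorized prior

### 7.1 The scalar problem

A *profile* is a finite list of types $(P_a,h_a)$ with weights $\beta_a>0$ summing to one. A coordinate of type $a$ has prior $P_a$ and side information of strength $h_a\ge0$. Each $P_a$ has unit second moment and is not a point mass, and at least one $P_a$ is not Gaussian. Put
$$\iota(b)=\sum_a\beta_a\,i_{P_a}(b+h_a),\qquad M(r)=\sup_{b\ge0}\big\{\iota(b)-\tfrac12\ln(1+b+r)\big\}.$$
Values at $b=\infty$ are understood as limits.

**Lemma 7.** *The function $r_0(b)=1/(2\iota'(b))-1-b$ is finite, strictly increasing and at least $\min_ah_a$. The supremum defining $M(r)$ has a unique maximizer $b(r)\in[0,\infty]$, the generalized inverse of $r_0$. The function $M$ is continuously differentiable, with*
$$M'(r)=-\frac1{2(1+b(r)+r)}.$$
*Both $b(r)$ and $M(r)$ are jointly continuous in $r$ and the profile, with priors compared in $W_2$. If all $P_a$ have finite Fisher information, then $M$ is constant on some half-line $[r_{\max},\infty)$.*

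*Proof.* We use three facts from [15]: $2i'=\mathrm{mmse}$, $\mathrm{mmse}(s)\le1/(1+s)$, and
$$-\mathrm{mmse}'(s)=\mathbb E\big[\operatorname{Var}(X\mid\sqrt sX+G)^2\big].$$
For $s>0$ and a non-Gaussian prior, the conditional variance is not constant. Hence $-2\iota''>(2\iota')^2$ on $(0,\infty)$, which proves the claims about $r_0$.

The $b$-derivative of the expression in braces has the sign of $r-r_0(b)$. This identifies $b(r)$, and the envelope theorem gives $M'$. The concave function $\iota$ depends continuously on the profile [21], and hence so does $\iota'$ on $(0,\infty)$. This gives the continuity of $b(r)$, and that of $M(r)=\iota(0)+\int_0^rM'$. Finally, if the priors have finite Fisher information, the van Trees inequality bounds $r_0$ from above. ∎

Define
$$F(r)=\frac12\int\ln(r+\varphi)\,d\rho+M(r).$$
For the single type $(P_X,h)$ we have $\mathcal I(h)=\inf F$. For $r>0$,
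$$2F'(r)=e(r)-\frac1{1+b(r)+r}.$$
So $F$ is nonincreasing on $[0,r_0(0)]$, and it is strictly increasing once $1+b(r)>\|\varphi\|_\infty$. Its minimizers therefore exist, have $b(r)<\infty$, and stay bounded under small changes of the profile.

### 7.2 Smooth priors

Call a profile *smooth* if its weights are rational, all $h_a$ are positive, and each $\ln(dP_a/d\gamma)$ is bounded and Lipschitz. We assign its types to the coordinates periodically. Let $p_\circ$ be the density of $Y$ in Section 6; it is rotation invariant. For the normalized model, with $p(Y,A)$ the density of the data, define
$$T_N=\frac1N\Big(\frac12\sum_ih_i-\ln\frac{p(Y,A)}{p_\circ(Y)\gamma(A)}\Big).\tag{16}$$

**Proposition 8.** *Assume Hypothesis 1 and $\sup_N\Phi_N<\infty$. Every sequence of sizes $N$ has a subsequence along which the following holds. There is a random concave function $j$ on $[0,\infty)$ with*
$$j(0)=0,\qquad0\le j'\le\frac e2,\qquad\mathbb Ej(r)=\lim_N\frac12\int_0^re_N,$$
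*such that, for every smooth profile, $T_N$ converges in law to $\inf_r(j+M)$. The means converge too.*

The proof is in Appendix A. For the rest of this section we keep these assumptions and work along such a subsequence.

### 7.3 General priors

The next lemma is a Wasserstein continuity estimate in the spirit of [21]. Rotating the noise together with the signal gives the right power of $N$.

**Lemma 9.** *Let $(\theta_u,\sigma_u,a_u)$, $u=0,1$, be coupled triples independent of the noise, with $0\le\theta_u\le C$, $|\sigma_u|=1$ and $a_u\in L^2$. Let $p_u$ be the density of $(\theta_u\sigma_u\sigma_u^\top+Z,\ a_u+w)$. There is a coupling $(Y_u,A_u)$ of these observations, in which $Y_u$ is conjugate to $\theta_u\sigma_0\sigma_0^\top+Z$, such that*
$$\mathbb E\Big|\ln\frac{p_1(Y_1,A_1)}{p_0(Y_0,A_0)}\Big|\le CN\sqrt{\Phi_N}\Big(\|\sigma_0-\sigma_1\|_2+\sqrt N\|\theta_0-\theta_1\|_2\Big)+2\sqrt N\|a_0-a_1\|_2.\tag{17}$$

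*Proof.* Choose an antisymmetric $\Omega$ with $e^\Omega\sigma_0=\sigma_1$ and $\|\Omega\|\le\frac\pi2|\sigma_0-\sigma_1|$. Interpolate $\theta_u$ and $a_u$ linearly, and put
$$\sigma_u=e^{u\Omega}\sigma_0,\qquad Y_u=e^{u\Omega}(\theta_u\sigma_0\sigma_0^\top+Z)e^{-u\Omega},\qquad A_u=a_u+w.$$
Let $\mathbb E'$ average over an independent copy of the triples, and put $y_u=e^{-u\Omega}\sigma'_u$. Rotational invariance gives
$$p_u(Y_u,A_u)=\mathbb E'\big[p(Z+\theta_u\sigma_0\sigma_0^\top-\theta_u'y_uy_u^\top)\,\gamma(w+a_u-a'_u)\big].$$
Write $Z'=Y_u-\theta'_u\sigma'_u\sigma_u'^\top$ and $w'=A_u-a'_u$. The logarithmic derivative in $u$ has modulus at most
$$\Big\langle CN|\xi(Z')\sigma'_u|\,(\|\Omega\|+\|\Omega'\|)+N\|\xi(Z')\|_F\,(|\dot\theta|+|\dot\theta'|)+|w'|\,(|\dot a|+|\dot a'|)\Big\rangle .$$
By the Nishimori identity, $|\xi(Z')\sigma'_u|^2$, $\|\xi(Z')\|_F^2$ and $|w'|^2$ have means $\Phi_N$, $N\Phi_N$ and $N$. Apply the Cauchy–Schwarz inequality and integrate over $u$. ∎

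We need a slight extension of model (1). Let $R_\ell$ be a Haar orthogonal matrix acting on the first $\ell$ coordinates, where $\ell/N\to\beta<1$. Replace the signal by $R_\ell x$. Give the first $\ell$ coordinates side information of strength $h_2$, and the others strength $h_1$. The associated profile has the type $(P_X,h_1)$ with weight $1-\beta$ and, if $\beta>0$, the type $(\gamma,h_2)$ with weight $\beta$.

For this model, define $T_N$ by (16) with $p_\circ$ evaluated at $\bar\theta\sigma\sigma^\top+Z$. Also put
$$j_\rho(r)=\frac12\int_0^re,\qquad\Gamma=j_\rho-j.$$
The function $\Gamma$ is nondecreasing and $\Gamma(0)=0$.

**Proposition 10.** *In this model, $T_N\to\inf_r(j+M)$ in law. Moreover $\mathbb E\Gamma(\infty)<\infty$, and the mutual information divided by $N$ converges to*
$$\mathbb E\inf_{r\ge0}\{F(r)+\Gamma(\infty)-\Gamma(r)\}.\tag{18}$$

*Proof.* **The Gaussian prior.** In the model of Section 6 we have $I(x;Y)=I(A;Y)+I(x;Y\mid A)$. By the I-MMSE identity, $I(A;Y)/N\to\mathbb Ek(r)$, where
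$$k(r)=\tfrac12\ln(1+r)-j(r)$$
is nondecreasing. Apply Lemma 9 conditionally on $(A,\theta)$, with $\sigma_1=A/|A|$ and $a_0=a_1=0$. This gives
$$I(x;Y\mid A)\le H(Y\mid A,\theta)-H(Z)\le CN/\sqrt{1+r}.$$
It follows that $I(x;Y)/N\to\mathbb Ek(\infty)<\infty$. Note that $k(\infty)=\frac12\int\ln\varphi\,d\rho+\Gamma(\infty)$.

**Normalization.** We pass from (1) to (10) in four steps. Each changes $NT_N$ by $o(N)$ in $L^1$, under a suitable coupling.

1. Round $\lambda|x|^2/N$ to $\bar\theta$. By (17) this costs $O(\sqrt N)$.
2. Replace $p(Y,A)$ by $p(Y,A\mid\bar\theta)$. This costs at most $2H(\bar\theta)=O(\ln N)$.
3. By Marton's inequality [22], $x$ can be coupled with a copy independent of $\bar\theta$, at mean Hamming distance at most $\sqrt{NH(\bar\theta)/2}$. Replace $x$ by this copy, using (17) conditionally on $\bar\theta$.
4. Undo step 2.

The term with $p_\circ$ is unchanged throughout, because the couplings preserve the spectrum of its argument. The term $\ln\gamma(A)$ changes by at most $C\sqrt N\|a_0-a_1\|_2$ in $L^1$.

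**Smoothing.** The rotated block is within $o(\sqrt N)$ in $L^2$ of an independent standard Gaussian vector. To approximate $P_X$ in $W_2$, mollify it, rescale it, and mix it with a small multiple of $\gamma$. The weights and strengths can be approximated by positive rationals.

Hence, after permuting coordinates, (17) shows that the law of $T_N$ is asymptotically within any prescribed $W_1$ distance of its law for a smooth profile.

The limits are continuous under this approximation. Indeed $j+M=[M+\frac12\ln(1+r)]-k$, and the bracket is nondecreasing. So restricting the infimum to $[0,R]$ changes it by at most $k(\infty)-k(R)$, for every profile. This error tends to zero in $L^1$, and Lemma 7 applies on $[0,R]$. Thus $T_N\to\inf(j+M)$ in law, and the means converge.

Finally, the mutual information equals $N\mathbb ET_N+H(p_\circ)-H(Z)$. The last difference is the mutual information for the Gaussian prior, up to $O(\ln N)$. Since $k(\infty)+j+M=F+\Gamma(\infty)-\Gamma$, we get (18). ∎

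**The mutual information in Theorem 1.** Lemma 5(b) gives $\mathbb E\Gamma(r)=0$, so $\Gamma=0$ almost surely. Every subsequential limit in (18) is therefore $\inf F=\mathcal I(h)$. ∎

**The mutual information in Theorem 2(b).** By adding noise, we may assume $t=\tau/N$ with $\tau>0$ fixed. Then $\Phi_N$ is bounded, by Section 5. Choose $R$ and $c>0$ such that $F\ge\mathcal I(h)+c$ on $[R,\infty)$. Every subsequential limit (18) is at least
$$\mathcal I(h)+\mathbb E\min\{c,\ \Gamma(\infty)-\Gamma(R)\}.$$
Lemma 6 gives $\mathbb E[\Gamma(\infty)-\Gamma(R)]>0$, so this exceeds $\mathcal I(h)$. ∎

## 8. The minimum mean-square error

Let $Q=x\cdot x'/N$ be the overlap between the signal and a posterior sample. By the Nishimori identity,
$$2\,\mathrm{MMSE}_N=1-\mathbb E\langle Q^2\rangle+o(1).$$

### 8.1 Concentration of the overlap

Consider any of our models, and a block $B$ of coordinates whose side information has strength $s$. Let $\mathcal Z(s)$ be the density of the data, evaluated at the data. The reference measure does not depend on $s$ and makes $A$ an independent standard Gaussian vector. We use the same signal and noises for all $s$.

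**Lemma 11.** *Let $s_N\to s>0$. Suppose that, for $s'$ near $s$ and a convex function $\Psi$,*
$$\frac1N\ln\frac{\mathcal Z(s')}{\mathcal Z(s_N)}\to\Psi(s')-\Psi(s)\quad\text{in probability}.$$
*Then the distance from $x_B\cdot x'_B/N$ to $[2\Psi'(s-),2\Psi'(s+)]$ tends to zero in probability.*

*Proof.* Put $u=\sqrt{s_Ns'}-s_N$. The quantity $\mathcal Z(s_N)\langle e^{u\,x_B\cdot x_B'}\rangle$ is the density of the model $s_N$ evaluated at the data of the model $s'$. Its ratio to $\mathcal Z(s')$ therefore has mean at most one. By Markov's inequality, with probability tending to one,
$$\langle e^{u\,x_B\cdot x'_B}\rangle\le e^{N(\Psi(s')-\Psi(s)+o(1))}.$$
Apply Chernoff's bound, and let $s'\to s$ from each side. ∎

### 8.2 Proof of the MMSE statement in Theorem 1

Since $j=j_\rho$, the variable $T_N$ of Proposition 10 converges in probability to $\min F$ plus a constant independent of the profile. So Lemma 11 applies to a block of type $a$ with $h_a>0$, with $\Psi=\beta_ah_a/2-\min F$. This function of $h_a$ is convex because mutual information is concave in $h_a$.

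Where $\Psi$ is differentiable, the envelope theorem gives, for any minimizer $r$ of $F$,
$$2\Psi'/\beta_a=1-\mathrm{mmse}_{P_a}(b(r)+h_a).\tag{19}$$
One-sided derivatives are limits of such values. By non-criticality and Lemma 7, $b(r)\to b_*$ as $(\beta,h_1,h_2)\to(0,h,h)$.

For $h>0$, take $\beta=0$. Then $Q\to m$ in probability, which proves the claim.

For $h=0$, add side information and let its strength decrease to zero. This gives $\liminf\mathrm{MMSE}_N(0)\ge(1-m^2)/2$. If $b_*=0$, then $m=(\mathbb EX)^2$ and a constant estimator attains this bound.

It remains to prove the upper bound when $h=0$ and $b_*>0$. Put $\kappa=\sqrt{b_*/(1+b_*)}$. We work along a subsequence that attains $\limsup\mathrm{MMSE}_N(0)$.

**Step 1: side information can be simulated.** Fix a small $\varepsilon>0$ and let $A=\varepsilon x+w$. Call *model $\ell$* the model with signal $R_\ell x$ and data $(R_\ell YR_\ell^\top,R_\ell A)$. In that model, let $\pi_\ell(a\mid y)$ be the conditional density of the side information, and let $\mu_\ell(y,a)$ be the posterior mean of the first $\ell$ coordinates. The first is invariant and the second is equivariant under $O(\ell)$.

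The number
$$\delta_\ell=\mathbb E\ln\frac{\pi_\ell(A\mid Y)}{\gamma(A)}$$
is therefore the same whichever model $\ell'\le\ell$ generates the data. It follows that $\delta_\ell\ge0$. It also follows that $\delta_{\ell-1}-\delta_\ell$ is the mean relative entropy of $\pi_{\ell-1}$ with respect to $\pi_\ell$ in model $\ell-1$. Since $\delta_0\le\varepsilon^2N/2$, for large $N$ some $\ell\in(\varepsilon N,2\varepsilon N]$ satisfies $\delta_{\ell-1}-\delta_\ell\le\varepsilon$.

Draw $\tilde A$ from $\pi_\ell(\cdot\mid Y)$, and put
$$u=\mu_\ell(Y,A)/\kappa,\qquad\tilde u=\mu_\ell(Y,\tilde A)/\kappa .$$
The vector $\tilde u$ uses only $Y$ and independent randomness. The last coordinate of $\mu_\ell$ is invariant under $O(\ell-1)$. By Pinsker's inequality, the laws of $u_\ell$ and $\tilde u_\ell$ are therefore within $\sqrt\varepsilon$ in total variation. By $O(\ell)$-equivariance, $|u|$ and $|\tilde u|$ have the same law.

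**Step 2: the simulated estimate has the same overlap.** Let $B=\{1,\dots,\ell\}$. Apply Lemma 11 and (19) to the rotated block, along subsequences where $\ell/N$ converges. We obtain a diagonal sequence with $\varepsilon\to0$ and $\ell\to\infty$ along which, in probability,
$$|u|^2/\ell\to1,\qquad|\tilde u|^2/\ell\to1,\qquad x_B\cdot u/\ell\to\kappa .$$
We may also assume that $x_B\cdot\tilde u/\ell$ converges in law to some $\tilde\kappa\in[-1,1]$.

Given $x$, the law of $\tilde u$ is invariant under the rotations of $\mathbb R^\ell$ that fix $x_B$. So the empirical law of $(x_i,\tilde u_i)_{i\le\ell}$ converges in distribution to the conditional law, given $\tilde\kappa$, of
$$\big(X,\ \tilde\kappa X+\sqrt{1-\tilde\kappa^2}\,G\big),$$
where $X$, $G$ and $\tilde\kappa$ are independent. The same holds for $u$, with $\kappa$ in place of $\tilde\kappa$.

By exchangeability and Step 1, $\tilde\kappa X+\sqrt{1-\tilde\kappa^2}G$ and $\kappa X+\sqrt{1-\kappa^2}G$ have the same law. Taking Hermite moments gives
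$$(\mathbb E\tilde\kappa^n-\kappa^n)\,\mathbb E\,\mathrm{He}_n(X)=0\qquad\text{for all }n\ge1.$$

The generating function of the even Hermite moments is $e^{-s^2/2}\mathbb E\cosh(sX)$. Since $X$ is bounded, this nonzero function tends to zero at infinity, so it is not a polynomial. Thus $\mathbb E\tilde\kappa^n=\kappa^n$ for two different positive even $n$. Jensen's inequality forces $|\tilde\kappa|=\kappa$ almost surely. If $P_X$ is not symmetric, some odd Hermite moment is nonzero, and then $\tilde\kappa=\kappa$.

**Step 3: denoising.** Let $f(y)=\mathbb E[X\mid\kappa X+\sqrt{1-\kappa^2}G=y]$. This function is bounded and continuous, and it is odd when $P_X$ is symmetric. The channel has signal-to-noise ratio $b_*$, so
$$\frac1{\ell^2}\sum_{i,j\le\ell}\mathbb E\big(x_ix_j-f(\tilde u_i)f(\tilde u_j)\big)^2\to1-m^2 .$$
By exchangeability, all off-diagonal entries of $xx^\top$ have the same MMSE given $Y$. Hence $\limsup\mathrm{MMSE}_N(0)\le(1-m^2)/2$. ∎

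### 8.3 Proof of the MMSE statement in Theorem 2(b)

Again assume $t=\tau/N$, and work along a subsequence from Proposition 8. Write $M_h$ for the function $M$ of the single type $(P_X,h)$, and $b(r)$ for its maximizer. Let $\mathcal K(h)=\inf_r(j+M_h)$. Then $I_N(h)\to\mathbb Ek(\infty)+\mathbb E\mathcal K(h)$.

For $h'<h$, choose $r'$ that minimizes $j+M_{h'}$ up to an error $(h-h')^2$. Then
$$\frac{\mathcal K(h)-\mathcal K(h')}{h-h'}\le\frac12\mathrm{mmse}(b(r')+h')+(h-h').$$
As $h'\uparrow h$, every limit point of $r'$ is either $\infty$ or a minimizer of $j+M_h$, that is, of $F-\Gamma$.

Since $\Gamma$ is nondecreasing and $r_*$ is the unique minimizer of $F$, every such limit point is at least $r_*$. Also $r_*\ge r_0(0)\ge h>0$, so $F'(r_*)=0$. Hence $r_*$ does not minimize $F-\Gamma$ when $\Gamma'(r_*+)>0$. By Lemma 6, this event has positive probability. Finally, $b(r)>b_*$ for all $r>r_*$, and $b(r)\to\infty$ as $r\to\infty$.

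So the upper limit of the difference quotient is at most $(1-m)/2$, and it is strictly smaller with positive probability. By Fatou's lemma and the concavity of $I_N$,
$$\limsup_N\,(1-\mathbb E\langle Q\rangle)=\limsup_N2I_N'(h)<1-m.$$
Since $\mathbb E\langle Q^2\rangle\ge(\mathbb E\langle Q\rangle)^2$, the claim follows. ∎

## Appendix A. Proof of Proposition 8

### A.1 Interpolating models

We use a class of channels that is stable under conditioning. Let $Y_0$ be any random symmetric matrix independent of $(x,w)$. Let $O$ be Haar on $SO(N)$, conditioned on $Oe_1=x/|x|$, and put $Y=OY_0O^\top$. The model (10) corresponds to $Y_0=\theta e_1e_1^\top+Z$.

Fix a smooth profile of period $n_0$, and fix $R\ge r_{\max}+1$. In *model $(k,r)$*, the first $k$ coordinates have the types of the profile. The others are Gaussian, with side information of strength $r\le R$. Constants below do not depend on the channel.

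Let $\mu_y$ be the posterior law of $x/|x|$ given $Y=y$ under the Gaussian prior. By averaging over $SO(N)$, we may take it equivariant. Our reference law has $Y$ drawn under the Gaussian prior, and $A$ independent and standard Gaussian. The likelihood ratio of model $(k,r)$ with respect to it is
$$\mathcal Z_{k,r}=\int\psi(O\sigma')\,\mu_{Y_0}(d\sigma'),\qquad\psi(\sigma')=\mathbb E_\varrho\prod_if_i(\varrho\sigma_i')\,\omega_{h_i}(\varrho\sigma'_i,A_i).$$
Here $\varrho$ is the norm of a standard Gaussian vector in $\mathbb R^N$, $f_i$ is the density of the $i$th prior with respect to $\gamma$, and $\omega_s(y,a)=\exp(\sqrt s\,ay-sy^2/2)$.

Put $S=N+|x|^2+|w|^2$. The product is at most $e^{CS}$, and Jensen's inequality gives $\psi\ge e^{-CS}$. Since $\mathbb Ee^{\varrho^2/4}=2^{N/2}$, the mean of $\varrho^2$ under the law tilted by this product is at most $CS$.

It follows that $|\ln\mathcal Z_{k,r}|\le CS$. It also follows that $\ln\mathcal Z_{k,r}$ has local Lipschitz constant $CS$ in $O$ for the operator norm, $CS$ in $\sqrt r$, and $C\sqrt S$ in $A$. We deduce two estimates:
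$$\mathbb E\operatorname{Var}(\ln\mathcal Z_{k,r}\mid Y_0)\le CN,\tag{20}$$
$$\mathbb E|\ln\mathcal Z_{k,r}-\ln\mathcal Z_{k',r'}|\le CN\Big(\sqrt{|k-k'|/N}+|\sqrt r-\sqrt{r'}|\Big),\tag{21}$$
the second under a suitable coupling.

For (20), first apply the Poincaré inequality on $SO(N-1)$, whose constant is $O(1/N)$, given $(x,w)$. The resulting conditional mean has gradient at most $CS/|x|+C\sqrt S$ in $(x,w)$. The law of $(x,w)$ is a product of bounded perturbations of $\gamma$, so it satisfies a dimension-free Poincaré inequality.

For (21), the Lipschitz bound handles $r$. Let $B$ be the set of coordinates between $k$ and $k'$. Deleting the side information on $B$ changes $\ln\mathcal Z$ by at most $C\sum_{i\in B}(A_i^2+\langle x_i'^2\rangle)$, where the bracket is the posterior after deletion. This has mean $O(|B|)$. Changing the factors $f_i$ on $B$ costs $O(|B|)$. Resampling $x_B$ moves $x/|x|$ by $O(\sqrt{|B|/N})$ in $L^2$, and $O$ can be coupled to move by the same order.

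Define
$$J_k(r)=\frac12\sum_ih_i-\mathbb E\ln\mathcal Z_{k,r},\qquad\Delta_N=\sup_{k\le N,\ r\le R}\frac1N\mathbb E|\ln\mathcal Z_{k,r}-\mathbb E\ln\mathcal Z_{k,r}| .$$
By the I-MMSE identity, $2J_k'$ is the total MMSE of the last $N-k$ coordinates. So $J_k$ is concave and $0\le2J_k'\le(N-k)/(1+r)$. The number $J_N$ does not depend on $r$.

### A.2 Replacing one coordinate

**Lemma 12.** *Suppose that $\Delta_N\to0$, $k/N\to\alpha<1$ and $r_N\to r\in(0,R)$. Suppose that $J_k/N$ converges uniformly to a function $J$ that is differentiable at $r$. Define $b\in[0,\infty]$ by $2J'(r)/(1-\alpha)=1/(1+b+r)$. If coordinate $k+1$ has type $(P,h)$, then*
$$J_{k+1}(r_N)-J_k(r_N)\to i_P(b+h)-\tfrac12\ln(1+b+r).$$
*Without the convergence assumptions, these increments are uniformly bounded for $k\le(1-\delta)N$, for each fixed $\delta>0$.*

*Proof.* Work in model $(k,r_N)$. Let $B$ be the last $n=N-k$ coordinates, let $l=k+1$, and let $f=dP/d\gamma$.

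**The posterior of one coordinate.** Put $q=1-1/(1+b+r)$. By Lemma 11 and the Nishimori identity, distinct posterior samples have normalized overlap tending to $q$ on $B$. Their normalized squared norms on $B$ tend to one.

The restrictions to $B$ of finitely many samples have an $SO(n)$-invariant joint law. So their $l$th coordinates converge to a centred Gaussian vector with unit variances and covariances $q$. Hence the posterior marginal of $x_l$ converges in law to a Gaussian measure with variance $1-q$ and a random mean.

Let $\nu$ be the posterior marginal of $x_l$ when $A_l$ is withheld. Since $\mathbb E\nu=\gamma$, these random measures are tight. The previous marginal is $\nu$ tilted by $\omega_{r_N}(\cdot,A_l)$, and tilting is continuous. So every limit of $\nu$ is almost surely Gaussian with variance $1/(1+b)$. The identity $\mathbb E\nu=\gamma$ then determines the law of its mean.

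Thus $(x_l,\nu)$ converges in law to the pair formed by $X\sim\gamma$ and its posterior given $\sqrt bX+G$. For $b=\infty$, this posterior is the point mass at $X$.

**The increment.** Put $a_s=\sqrt s\,x_l+w_l$. A change of measure gives the following identity, whose right side is computed in model $(k,r_N)$:
$$\mathbb E\ln\mathcal Z_{k+1,r_N}=\mathbb E\Big[f(x_l)\Big(\ln\mathcal Z_{k,r_N}+\ln\nu\big(f\omega_h(\cdot,a_h)\big)-\ln\nu\big(\omega_{r_N}(\cdot,a_{r_N})\big)\Big)\Big].$$

Consider the first term. The function $\mathbb E[\ln\mathcal Z_{k,r_N}\mid x_B]$ is radial. Let $c_j$ be the orthonormal Hermite coefficients of $f$, and let $U$ be Haar on $SO(n)$. Since $P$ has unit second moment, $c_2=0$. Therefore
$$\big\|\mathbb E[f(x_l)-1\mid|x_B|]\big\|_2^2=\sum_{j\ge1}c_j^2\,\mathbb EU_{11}^j\le C\,\mathbb EU_{11}^4\le\frac C{n^2}.$$
The standard deviation of $\ln\mathcal Z_{k,r_N}$ is always $O(N)$. It is $o(N)$ when $\Delta_N\to0$, because $|\ln\mathcal Z|\le CS$. So the weight $f(x_l)$ can be dropped from the first term at a cost $o(1)$.

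The other two logarithms are bounded by $C(1+x_l^2+w_l^2+\int y^2d\nu)$, which is bounded in $L^2$. This proves the uniform bound on the increments, and it lets us pass to the limit. The weight $f$ turns the law of $X$ into $P$.

Let $b<\infty$. The first of these two logarithms becomes the log-likelihood ratio of $(\sqrt bX+G,a_h)$ with respect to $\mathcal N(0,1+b)\otimes\gamma$. Its mean is
$$\tfrac12\ln(1+b)+\tfrac h2-i_P(b+h).$$
The second becomes a constant plus a quadratic form in $(X,G,w_l)$. Its mean is therefore the same as for Gaussian $X$, namely
$$\tfrac12\ln(1+b)+\tfrac r2-\tfrac12\ln(1+b+r).$$
For $b=\infty$, the difference of the two means is $\int f\ln f\,d\gamma+(h-r)/2$, which is the limit of the difference above. The definition of $J_k$ now gives the claim. ∎

### A.3 Summing the increments

We show that, for any sequence of channels with $\Delta_N\to0$,
$$J_N=\min_{r\le R}\{J_0(r)+NM(r)\}+o(N).\tag{22}$$
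Fix $\delta>0$, and let $k$ run over the multiples of $n_0$ below $(1-\delta)N$. By (21), the remaining coordinates contribute $O(N\sqrt\delta)$.

The functions $J_k/N$ are uniformly bounded and Lipschitz, so every sequence of them has a uniformly convergent subsequence. By (21), the limit $J$ is the same for $k,k+1,\dots,k+n_0$. At a point where $J$ is differentiable, Lemma 12 shows that the increment over one period tends to
$$n_0\big[\iota(b)-\tfrac12\ln(1+b+r)\big].$$

*Upper bound.* This limit is at most $n_0M(r)$, and $J$ is differentiable almost everywhere. By bounded convergence and a subsequence argument,
$$\max_k\int_0^R\big(J_{k+n_0}(r)-J_k(r)-n_0M(r)\big)_+dr\to0.$$
Sum over $k$, let $\delta\to0$, and use Lipschitz continuity in $r$. This gives "$\le$" in (22).

*Lower bound.* Let $v_k=\min_{r\le R}\{J_k(r)+(N-k)M(r)\}$. By Lemma 7, the function in braces is nonincreasing on $[0,\min_ah_a]$ and nondecreasing on $[r_{\max},R]$. So we may choose a minimizer $r_N$ for $v_{k+n_0}$ in $[\min_ah_a,r_{\max}]$.

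Along a subsequence, $r_N$ tends to an interior minimizer $r$ of $J+(1-\alpha)M$. Since $J$ is concave and $M$ is differentiable, $J$ is differentiable at $r$, with $J'(r)=-(1-\alpha)M'(r)$. Thus $b=b(r)$ in Lemma 12, and
$$v_{k+n_0}-v_k\ge J_{k+n_0}(r_N)-J_k(r_N)-n_0M(r_N)\to0.$$
This holds uniformly in $k$, by the subsequence argument. Summing over $k$ and letting $\delta\to0$ gives "$\ge$" in (22).

### A.4 Removing the concentration assumption

We condition on a small amount of information about $Y_0$. Take a grid $\mathcal A$ of mesh $\delta$ in $(k/N,\sqrt r)$ that includes the rows $k=0$ and $k=N$. Let the label $\mathsf L$ record the values of $\mathbb E[\ln\mathcal Z_{k,r}\mid Y_0]/N$ on this grid, to precision $\delta/|\mathcal A|$. These values are bounded, so $H(\mathsf L)$ is bounded uniformly in $N$.

Conditioning $Y_0$ on $\mathsf L$ gives another channel of the same class. We mark its quantities with the superscript $\mathsf L$. If $\mathbb P_\circ$ denotes probability under the Gaussian prior, Bayes' rule gives
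$$\frac{\mathcal Z^{\mathsf L}}{\mathcal Z}=\frac{\mathbb P(\mathsf L\mid Y,A)}{\mathbb P_\circ(\mathsf L\mid Y)}.$$
The denominator is rotation invariant in $Y$, so its law does not depend on the prior. Hence $\mathbb E|\ln\mathcal Z^{\mathsf L}-\ln\mathcal Z|\le2H(\mathsf L)$.

Combine this with (20) at the grid points. Between grid points, use (21) and the Lipschitz bound in $\sqrt r$. With $j_N(r)=r/2-N^{-1}\ln\mathcal Z_{0,r}$, we obtain
$$\mathbb E\Big[\Delta_N^{\mathsf L}+\Big|T_N-\frac{J_N^{\mathsf L}}N\Big|+\sup_{r\le R}\Big|j_N(r)-\frac{J_0^{\mathsf L}(r)}N\Big|\Big]\le C\sqrt\delta+o(1).\tag{23}$$
Equation (22) holds for every sequence of channels with $\Delta_N\to0$, and its two sides are always $O(N)$. We may therefore apply it to the conditional channels, letting $N\to\infty$ and then $\delta\to0$. This gives
$$\mathbb E\Big|T_N-\min_{r\le R}(j_N+M)\Big|\to0 .$$

The Lipschitz bound in $\sqrt r$ makes the random functions $j_N$ tight for locally uniform convergence. They do not depend on the profile. Let $j$ be a subsequential limit in law. The bound $|\ln\mathcal Z|\le CS$ gives uniform integrability, so $\mathbb Ej(r)=\lim\frac12\int_0^re_N$.

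Each $J_0^{\mathsf L}/N$ is concave, nondecreasing and zero at the origin. Its derivative is at most $\mathbb E[|x-\hat x|^2\mid\mathsf L]/(2N)$, which tends to $e(r)/2$ in $L^1$ by Lemma 5(a). By (23), with $\delta$ and $R$ arbitrary, $j$ is almost surely concave with $j(0)=0$ and $0\le j'\le e/2$.

Finally, $j+M$ is nondecreasing beyond $r_{\max}$, so its minimum over $[0,R]$ is its infimum over $[0,\infty)$. This proves Proposition 8. ∎
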